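# Limits of the Continuous Relaxation for Store-Specific Assortments

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer with limited supply must decide which stores carry which products. Under multinomial logit demand, Çetin and Martínez-de-Albéniz (2025) approach this NP-complete problem by solving a continuous relaxation, locally or globally, and rounding the result. We study how far each step can be improved. With shelf limits and two prices common to all stores, meeting the first-order conditions of the relaxation to a tolerance given in binary is CLS-complete. In the same setting, deciding whether the relaxation reaches a revenue target is complete for the existential theory of the reals. Even without shelf limits, the relaxation is NP-hard to approximate within any constant factor above 84/85. For rounding, we find the exact worst case. With $m$ stores, supplies of at least $q\le m$, and product attractiveness at most $\alpha$ times that of the outside option, the largest ratio of the fractional to the integer optimum is $(1+\alpha)/(1+\alpha q/m)$, regardless of the number of products.

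**Key words:** assortment planning, product allocation, MNL-choice model, continuous relaxation, computational complexity

## 1. Introduction

When a product cannot be sent to every store, the assortments of a retail network must be chosen together. Çetin and Martínez-de-Albéniz (2025), henceforth ÇM, formulate this problem under multinomial logit (MNL) demand and prove that it is NP-complete. Their solution method allows products to be allocated fractionally. They compute the optimum of this relaxation with a commercial solver, describe its local optima through product thresholds, and search for such optima with a fill-and-swap algorithm. They then round, and bound the loss by multiplying one factor for each fractional product.

The method performs well in their experiments, which raises three questions. Can an allocation that meets the threshold conditions always be found quickly? Is the relaxation easier than the integer problem? Do rounding losses compound across products?

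First, we show that meeting the threshold conditions to a tolerance $\varepsilon$ given in binary is CLS-complete. A running time polynomial in the input size and $\log(1/\varepsilon)$ would therefore give polynomial algorithms for all of CLS, the class that captures gradient descent on general smooth functions.

Second, we show that the relaxation can encode any system of quadratic equations on a box. Its decision version is complete for the existential theory of the reals, $\exists\mathbb R$. Unless $\mathrm{NP}=\exists\mathbb R$, the relaxation is thus *strictly harder* to solve exactly than the problem it relaxes.

These two results use shelf limits. They hold with unit supplies, two prices, and arbitrarily small purchase probabilities. Without shelf limits, we prove that the relaxation still has no polynomial-time approximation scheme unless P = NP.

Third, we show that rounding losses need not compound. The expression that ÇM derive as an optimistic bound for one product is the exact worst-case gap for the entire allocation.

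Section 2 reviews related work, and §3 defines the problem. We state the results in §4 and conclude in §5. All proofs are in Appendix A.

## 2. Literature Review

We draw on assortment planning and on the complexity of continuous optimization.

### 2.1. Assortment planning

A single MNL assortment can be optimized in polynomial time without constraints (Talluri and van Ryzin 2004), with a shelf limit (Rusmevichientong et al. 2010), and under totally unimodular constraints (Sumida et al. 2021). Mixtures of MNL models are hard (Rusmevichientong et al. 2014), but there all segments share one assortment. Barré et al. (2023) couple individual assortments through minimum exposure requirements. El Housni and Hennebelle (2026) obtain constant guarantees for several coupled MNL problems from linear relaxations. These papers do not address the nonlinear relaxation of ÇM, whose work is the closest to ours.

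Our rounding uses the sorted-prefix technique of Shmoys and Tardos (1993), in the form given by Budish et al. (2013). What we add is its exact analysis for this relaxation. Our inapproximability proof embeds a maximum facility location problem, whose link to Boolean optimization was used by Ageev and Sviridenko (1999).

### 2.2. Continuous optimization

Optimizing a sum of ratios is NP-hard (Matsui 1996, Freund and Jarre 2001). Hardness for general sums of ratios does not transfer to our setting, because the general problem allows arbitrary linear constraints and lets ratios share variables. Here, each variable enters one ratio, and the constraints are those of a transportation problem. Most of our construction serves to overcome these two restrictions.

Fearnley et al. (2022) prove that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. Fearnley et al. (2024) show that finding a Karush–Kuhn–Tucker (KKT) point of a quadratic program over a box is CLS-complete. We reduce from their problem and, like them, enforce equations by penalties. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the problems that reduce to solvability of polynomial equations over the reals. We use the complete problem of Abrahamsen et al. (2018), and their idea of obtaining multiplication from inversion.

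## 3. Problem Formulation

There is a set $J$ of $n$ products and a set $S$ of $m$ stores. Product $j$ may go to at most $q_j$ stores, and store $s$ may carry at most $k_s$ products, where $q_j$ and $k_s$ are positive integers. A store with $k_s\ge n$ has *no shelf limit*. Revenue is $Z(x)=\sum_s f_s(x_{\cdot s})$, where

$$f_s=\omega_s\Pi_s,\qquad \Pi_s=\frac{\sum_j r_{js}v_{js}x_{js}}{V_s},\qquad V_s=v_{0s}+\sum_j v_{js}x_{js}.$$

The market sizes $\omega_s>0$, prices $r_{js}\ge0$, and weights $v_{js}\ge0$ and $v_{0s}>0$ are rationals written in binary. Let

$$P=\Big\{x\in[0,1]^{J\times S}:\ \sum_s x_{js}\le q_j\ \ \forall j,\quad \sum_j x_{js}\le k_s\ \ \forall s\Big\}.$$

We write $z^{\rm FRAC}$ for the maximum of $Z$ over $P$, and $z^{\rm OPT}$ for its maximum over the integer points of $P$.

Let $W_{js}=\partial Z/\partial x_{js}=\omega_sv_{js}(r_{js}-\Pi_s)/V_s$. We call $x\in P$ an *$\varepsilon$-threshold allocation* if there are numbers $W_j,U_s\ge0$ such that

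$$x_{js}<1\ \Rightarrow\ W_{js}\le W_j+U_s+\varepsilon,\qquad x_{js}>0\ \Rightarrow\ W_{js}\ge W_j+U_s-\varepsilon,$$

where $W_j>0$ only if product $j$ is exhausted, and $U_s>0$ only if store $s$ is full. For $\varepsilon=0$ these are the KKT conditions, which hold at every local optimum. They are the conditions of ÇM's Theorem 4 with the shelf multipliers made explicit. Multiplying by $x'_{js}-x_{js}$ and summing gives

$$\nabla Z(x)\cdot(x'-x)\le\varepsilon\|x'-x\|_1\qquad\text{for all }x'\in P.\tag{1}$$

We call an instance *$\alpha$-simple* if:

- every product has $q_j=1$, and has positive weight in exactly two stores;
- every product has price 1 or 2, the same in all stores;
- every store has $k_s\in\{1,2\}$ or no shelf limit;
- every store satisfies $\sum_jv_{js}\le\alpha v_{0s}$.

Market sizes are unrestricted.

## 4. Analytical Results

### 4.1. Tractability

We begin with the least demanding goal, which is to meet the necessary conditions for optimality.

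**Theorem 1. (Threshold allocations).** *Given an instance and a rational $\varepsilon>0$ in binary, finding an $\varepsilon$-threshold allocation is CLS-complete. This remains true on $\alpha$-simple instances, for every fixed $\alpha>0$.*

Projected gradient ascent finds such an allocation in a number of steps polynomial in $1/\varepsilon$, the optimal revenue, and the Lipschitz constant of $\nabla Z$ (Appendix A.3). By Theorem 1, no algorithm makes this dependence polylogarithmic unless all of CLS is solvable in polynomial time.

We turn to global optimization.

**Theorem 2. (Exact optimization).** *Fix $\alpha>0$. Let $\mathcal V\subseteq[-1,1]^\ell$ be the solution set of a given system of rational linear and quadratic equations. In polynomial time, one can construct an $\alpha$-simple instance, a rational $K\ge z^{\rm FRAC}$, and a rational affine map that sends $\{x\in P:Z(x)=K\}$ bijectively onto $\mathcal V$. Deciding whether $z^{\rm FRAC}$ reaches a given rational target is $\exists\mathbb R$-complete, even on $\alpha$-simple instances.*

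**Corollary 1 (Algebraic optima).** *For every real algebraic number $\zeta$ and every $\alpha>0$, some $\alpha$-simple instance has a unique optimal fractional allocation, whose entries generate a field containing $\zeta$.*

The integer problem is in NP. Hence, unless $\mathrm{NP}=\exists\mathbb R$, relaxing integrality takes the problem out of NP. Corollary 1 also shows that optimal allocations cannot in general be expressed by radicals.

Two prices are the fewest for which such hardness can be expected. With a single price $r$, the function $f_s=\omega_sr(1-v_{0s}/V_s)$ is concave, so the relaxation is a convex program.

Theorems 1 and 2 concern high accuracy. A fixed relative accuracy is also out of reach.

**Theorem 3. (Approximate optimization).** *For all fixed $\alpha,\varepsilon>0$, it is NP-hard to find $x\in P$ with $Z(x)\ge(84/85+\varepsilon)z^{\rm FRAC}$. This holds with unit supplies, no shelf limits, two price levels common to all stores, and $v_{js}\le\alpha v_{0s}$ for all $j,s$.*

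The conic formulation of ÇM retains a nonconvex bilinear constraint, their (9). By Theorem 3, no equivalent formulation can be both constructed and solved in polynomial time unless P = NP.

### 4.2. Encoding Equations with Stores

Theorems 1 and 2 share one construction, which has three parts.

**Removing first-order effects.** When weights are small, revenue is nearly linear. We insert auxiliary stores so that the linear part is constant on one face of $P$ and falls steeply away from it. All threshold allocations then lie on this face, where only substitution effects matter.

**Copying a variable.** Supply constraints can pass a quantity along, but cannot duplicate it. A store with one shelf slot and three equally priced products does so. Its shelf fixes the sum of two allocations, and substitution penalizes their difference.

**Inverting a variable.** Penalties are smooth, so they are violated whenever another store gains from the violation. An exact reduction therefore needs a group of stores whose combined revenue is maximal along a whole curve. Five stores realize the identity

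$$\begin{aligned}H(\xi,\eta)&:=2-\frac{4\xi}{\xi+\eta}+\frac1{\xi-1}-\frac9{\xi+1}-\frac1{\eta-1}+\frac9{\eta+1}\\&=-\frac{2(\xi-\eta)\big[(\xi-2)(\eta-2)-3\big]^2}{(\xi+\eta)(\xi^2-1)(\eta^2-1)}.\end{aligned}\tag{2}$$

For $\xi>\eta>1$, this function is nonpositive and vanishes exactly on a hyperbola.

### 4.3. The Exact Rounding Loss

**Theorem 4. (Worst-case gap).** *Let $1\le q\le m$ be integers and let $\alpha>0$ be rational. Suppose that $q_j\ge q$ and $v_{js}\le\alpha v_{0s}$ for all $j,s$. From any rational $x\in P$, one can compute in polynomial time a feasible integer allocation with revenue at least $Z(x)/\Gamma$, where*

$$\Gamma=\frac{1+\alpha}{1+\alpha q/m}.$$

*For every such $m$, $q$ and $\alpha$, some instance satisfying these conditions has $z^{\rm FRAC}/z^{\rm OPT}=\Gamma$.*

The theorem allows shelf limits and store-specific prices. Since $\Gamma\le\min\{1+\alpha,\,m/q\}$, the loss does not grow with the number of products, whereas the bound of ÇM grows exponentially with the number of fractional products. Our rounding procedure differs from their rank-based projection.

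We can write $\Gamma=(m+\beta_{\rm tot})/(q+\beta_{\rm tot})$ with $\beta_{\rm tot}=m/\alpha$. This is the optimistic single-product expression behind ÇM's Corollary 2. The comparison uses $\beta$ as defined in their Appendix A.7, where the numerator excludes the product being rounded.

## 5. Conclusion

When products are small relative to the outside option, the relaxation is an accurate model of the integer problem, and Theorem 4 gives its exact worst-case error. The difficulty lies in solving it. In the same regime, it is NP-hard to approximate beyond a constant factor. With shelf limits, it is also CLS-complete to solve to first order and $\exists\mathbb R$-complete to solve exactly.

These are worst-case results, and they are consistent with the good performance that ÇM observe. We leave open whether Theorems 1 and 2 hold without shelf limits, and we do not claim that the constant in Theorem 3 is optimal.

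## A. Appendix: Proofs

### A.1. Building Blocks

A *block* is a store together with its own products, called *ports*, each priced 1 or 2. A block is either *open*, with no shelf limit, or has a *size* $k\in\{1,2\}$. On the unit cube of port values, we decompose its revenue as

$$f(y)=\text{constant}+p\cdot y+\rho(y).$$

We call the entries of $p$ its *slopes* and $\rho$ its *remainder*.

A *layout* is a collection of blocks with a matching on their ports. It is *complete* if every port is matched. A *state* gives each port a value in $[0,1]$ so that matched ports sum to 1, and the ports of a block of size $k$ sum to $k$. We write $\Phi$ for the sum of all remainders.

Let $\varphi_\theta(u)=u^2/(1+\theta u)$, so that

$$\frac{1}{\theta^2(1+\theta u)}=\frac1{\theta^2}-\frac u\theta+\varphi_\theta(u).\tag{3}$$

We have $\varphi_\theta'(u)=u(2+\theta u)/(1+\theta u)^2$. For $|u|\le1$ and $0<\theta\le1/2$, it follows that

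$$|\varphi'_\theta(u)|\le10,\qquad|\varphi'_\theta(u)-2u|\le16\theta,\qquad u\varphi'_\theta(u)\ge u^2.\tag{4}$$

Below, $\theta$ and $\delta$ are small positive rationals, and asymptotic notation hides absolute constants.

**Penalty blocks.** Take $M\ge1$ and an affine *residual* $e(y)=a\cdot y-b$, with all $a_i>0$ and $\sum_ia_i+|b|\le1$. Give port $i$ price 1 and weight $\theta a_i$. Set $v_0=1-\theta b$ and $\omega=M/(\theta^2v_0)$. Then $V=1+\theta e$, and (3) gives

$$f=\text{constant}+(M/\theta)\,a\cdot y-M\varphi_\theta(e).$$

The slopes are $Ma_i/\theta$. The remainder $-M\varphi_\theta(e)$ is nonpositive and vanishes only when $e=0$. Its partial derivatives are at most $10M$ in absolute value. We use two special cases of size 1:

- A *variable block* has $e=(y_1+y_2-1)/3$, which is zero in every state. Its ports have values $(1\pm u)/2$ and represent a variable $u\in[-1,1]$.
- A *splitter* has $e=(y_1+3y_2+2y_3-2)/8$, which equals $(y_2-y_1)/8$ in every state.

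For the next two types of block, the affine part of $f$ is its tangent plane at the center of the cube. Note that $\partial_i\partial_kf=-\omega v_iv_k(r_i+r_k-2\Pi)/V^2$. If the port weights sum to at most $v_0/4$, then $\Pi\le2/5$, and throughout the cube

$$p_i\ge\frac{\omega v_i}{4v_0},\qquad|\partial_i\rho|\le4\omega\Big(\sum_{k\ge1}v_k/v_0\Big)^2.\tag{5}$$

**Pole blocks.** A pole block with parameters $(c,\theta)$, where $c\ne0$, has size 1 and $v_0=1-5\theta$. Its first port has value $(1+u)/2$, weight $6\theta$ and price 1. Its second port has value $(1-u)/2$ and weight $4\theta$. Thus $V=1+\theta u$.

- If $c<0$, the second port has price 1, so $\Pi=1-(1-5\theta)/V$. Set $\omega=|c|/(\theta^2(1-5\theta))$.
- If $c>0$, the second port has price 2, so $\Pi=-1+(1+7\theta)/V$. Set $\omega=c/(\theta^2(1+7\theta))$.

In every state, $f=\text{constant}+c/(\theta^2(1+\theta u))$, and hence $\rho=c\,\varphi_\theta(u)$. By (5), the slopes are $\Omega(|c|/\theta)$ and $|\partial_i\rho|=O(|c|)$.

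**Ratio blocks.** A ratio block with parameter $\delta$ has size 2 and four ports, priced $2,1,1,1$. With $\kappa=(5+15\delta)/(8-10\delta)$, set

$$v_0=5+3\delta,\quad v_1=6\delta,\quad v_2=6\delta+8\kappa\delta,\quad v_3=v_4=6\delta+6\kappa\delta,\quad\omega=4\kappa/\delta^2.$$

Write $y_1=(1-u)/2$, $y_2=(1+w)/2$, $\xi=5+3\delta u$ and $\eta=3+\delta w$. In every state, $y_3+y_4=2-y_1-y_2$, so

$$V=5+15\delta+10\kappa\delta+\kappa\delta(3u+w)=\kappa(\xi+\eta).$$

Also $\Pi=1-(v_0-v_1y_1)/V=1-\xi/V$. Therefore

$$f=\text{constant}-\frac1{\delta^2}\cdot\frac{4\xi}{\xi+\eta}.$$

By (5), the slopes are $\Omega(1/\delta)$ and $|\partial_i\rho|=O(1)$.

In every block, the total port weight divided by $v_0$ tends to zero with $\theta$ or $\delta$.

### A.2. Assembling a Network

**Lemma 1 (Linear equations).** *Let a layout have unmatched ports $t_i$. Consider rational equations $\sum_ia_{li}t_i=b_l$ with $a_{li}\ge0$, where each equation contains a port and each unmatched port occurs in an equation. The layout can be completed in polynomial time, using splitters and open penalty blocks, so that:*

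*(i) Every state extends to the completed layout. A state that solves the equations has a unique extension in which all new residuals vanish.*

*(ii) In every state, each equation is violated by at most $B\max|e|$, where the maximum is over the new residuals.*

*The number $B$ is computable in polynomial time and does not depend on the parameters $M,\theta$ of the new blocks. The number of new ports depends only on which $a_{li}$ are nonzero.*

*Proof.* Match a port of value $t$ to the third port of a splitter. The other two ports of the splitter then sum to $t$, so their values are $t/2\pm4e$. Repeat this until $t_i$ has one unmatched descendant for each equation $l$ that contains it. If there is only one such equation, the descendant is $t_i$ itself. A descendant at depth $d_{li}$ is within $8\max|e|$ of $2^{-d_{li}}t_i$.

For equation $l$, add an open penalty block with ports $y_{li}$ matched to these descendants. Let its residual be

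$$b_l-\sum_ia_{li}2^{d_{li}}(1-y_{li}),$$

scaled by a positive constant to meet the normalization. The coefficients of the $y_{li}$ are positive, as required.

Splitting evenly extends any state, and it is the only extension with zero splitter residuals. The residual of block $l$ is then proportional to the violation of equation $l$, which proves (i). The bound on the descendants gives (ii). □

Lemma 1 handles arbitrary linear equations in the variables of variable blocks and pole blocks. If $t,\bar t$ are the two ports for $u$, we write $u=2t-1$ or $-u=2\bar t-1$, according to the sign of the coefficient. We always include the equation $t+\bar t=1$, so that both ports occur.

**Lemma 2 (From layouts to instances).** *Suppose that a complete layout with $N$ ports has a state. Suppose also that, for some $\gamma\ge1$, all remainders satisfy $|\partial_i\rho|\le\gamma$ on their cubes, all slopes are at least $100N\gamma$, and every block has total port weight at most $\alpha v_0$. Then one can construct in polynomial time an $\alpha$-simple instance, a rational $K$, and a face $F$ of $P$ such that:*

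*(i) Restriction to the port values is an affine bijection from $F$ to the states, and $Z=K+\Phi$ on $F$. At most $5N$ coordinates vary on $F$.*

*(ii) Every $\varepsilon$-threshold allocation with $\varepsilon\le1$ lies in $F$.*

*Proof.* **Step 1: Add adapters.** Each block becomes a store whose shelf limit is its size, if it has one. Each port becomes a product. All supplies are 1, and all weights not specified are zero.

We attach a number $\lambda_j$ to each product and a number $\mu_s$ to each store. Let $p_{\min}$ and $p_{\max}$ be the extreme slopes. Set $\mu_s=0$ for open blocks and $\mu_s=p_{\min}/2$ for the other blocks. For a port $j$ of block $s$, set $\lambda_j=p_j-\mu_s$.

An *adapter* joins a product $i$ of price 1 to a product $h$ of price 2 with $\lambda_h>2\lambda_i$. It is a store with shelf limit 1, outside weight 1, and weight $\tau$ on each of the two products. With $g=\lambda_h-\lambda_i$, set

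$$\omega=g(1+\tau)/\tau,\qquad\mu=\lambda_h-2\lambda_i.$$

Then $\lambda_i+\mu=g$ and $\lambda_h+\mu=2g$. When $x_i+x_h=1$, the adapter earns exactly $gx_i+2gx_h$. On all of $[0,1]^2$, its partial derivatives are within $O(g\tau)$ of $g$ and $2g$. Choose $\tau\le\alpha/2$ so that these errors are at most 1.

Connect each matched pair of ports as follows. If a port $j$ has price 2, join it by an adapter to a new product of price 1 with $\lambda=\lambda_j/3$. Both sides now end in a product of price 1. Join these two products, by one adapter each, to a common new product of price 2 with $\lambda=3p_{\max}$.

The instance is $\alpha$-simple and has at most $5N/2$ products. Every $\lambda_j$ is at least $p_{\min}/6$, and so is $\mu_s$ for every store with a shelf limit.

**Step 2: Define the face.** Call $(j,s)$ *active* if $v_{js}>0$. There are at most $5N$ active pairs. Let $F$ be the face on which inactive entries vanish, all products are exhausted, and all stores with a shelf limit are full.

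Along each chain of adapters, these conditions force the entries to alternate between $y$ and $1-y$, and the two end ports to sum to 1. This gives the bijection with states. Next, define

$$\begin{aligned}L(x)&=\sum_{\text{active}}(\lambda_j+\mu_s)x_{js}\\&=\sum_j\lambda_j\sum_sx_{js}+\sum_s\mu_s\sum_jx_{js}-\sum_{\text{inactive}}(\lambda_j+\mu_s)x_{js}.\end{aligned}\tag{6}$$

On $F$, we have $Z=\text{constant}+L+\Phi$, and $L$ is constant. This proves (i). Moreover, throughout $P$, each entry of $\nabla Z$ is within $\gamma$ of the corresponding coefficient of $L$.

**Step 3: Exclude other allocations.** Take $x\in P\setminus F$ and $x^\circ\in F$. View $x^\circ-x$ as a signed flow from products to stores. Extend it to a circulation through one extra node, whose arcs carry the changes in the product and store totals. Decompose this circulation into simple cycles that agree with it in sign on every arc.

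Each cycle gives a direction $d\in\{0,\pm1\}^{J\times S}$. This direction is feasible at $x$, because every entry and total that it changes moves toward its value at $x^\circ$. In particular, $d$ lowers no product total, lowers the total of no store with a shelf limit, and raises no inactive entry.

Since $x\notin F$, some cycle changes one of these three kinds of quantity. For that cycle, (6) gives $L(d)\ge p_{\min}/6$. A simple cycle uses at most two entries per product, so $\|d\|_1\le5N$. Hence

$$\nabla Z(x)\cdot d\ge p_{\min}/6-5N\gamma>5N\ge\|d\|_1.$$

This contradicts (1) when $\varepsilon\le1$. □

### A.3. Proof of Theorem 1

**Step 1: The source problem.** We are given a rational quadratic polynomial $Q$ and a tolerance $\sigma\in(0,1)$ in binary. The task is to find $z\in[-1,1]^\ell$ with $\partial_iQ(z)\le\sigma$ whenever $z_i<1$, and $\partial_iQ(z)\ge-\sigma$ whenever $z_i>-1$. Up to a sign and a rescaling of the box, this is the problem that Fearnley et al. (2024) prove CLS-complete.

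Let $D$ be the largest absolute row sum of the Hessian of $Q$, and let $\sigma_0=\sigma/(1+D)$. It suffices to find $z\in[-1,1]^\ell$ with

$$\nabla Q(z)\cdot(z'-z)\le\sigma_0^2\qquad\text{for all }z'\in[-1,1]^\ell.\tag{7}$$

Indeed, under (7), a coordinate with $|\partial_iQ(z)|>\sigma_0$ is within $\sigma_0$ of the endpoint toward which that derivative points. Moving all such coordinates to those endpoints changes each derivative by at most $D\sigma_0$, and so solves the task.

**Step 2: The layout.** Apply the identity $ab=2\big(\tfrac{a+b}2\big)^2-\tfrac{a^2+b^2}2$ to each monomial, taking $b=1$ for linear terms. This gives

$$Q(z)=\text{constant}+\sum_kc_kw_k(z)^2,$$

where $c_k\neq0$ and each $w_k$ is an affine map of the box into $[-1,1]$. Let $C=\sum_k|c_k|$.

Take a variable block for each $z_i$. For each $k$, take a pole block with parameters $(c_k,\theta)$ and variable $u_k$. Impose the equations $u_k=w_k(z)$ by Lemma 1. All penalty blocks use the same $M$ and $\theta$.

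The numbers $N$ and $B$ do not depend on $M$ or $\theta$. First choose $M$ so that

$$6CB\sqrt{(1+4C)/M}\le\sigma_0^2/2.$$

The derivatives of the remainders are then bounded by some $\gamma=O(M+C)$, uniformly for small $\theta$, while all slopes grow at least in proportion to $1/\theta$. Now choose $\theta$ and $\varepsilon$ small enough that Lemma 2 applies and $5N\varepsilon+32C\theta\le\sigma_0^2/2$. All these numbers have polynomially many bits.

**Step 3: Decoding.** Let $x$ be an $\varepsilon$-threshold allocation. It lies in $F$, so it defines variables $z$ and $u_k$ and residuals $e$. Given $z'\in[-1,1]^\ell$, let $x'\in F$ have variables $z'$ and $u'_k=w_k(z')$, and zero residuals.

Since $Z=K+\Phi$ on the segment from $x$ to $x'$, inequality (1) gives

$$\sum_kc_k\varphi'_\theta(u_k)(u'_k-u_k)+M\sum_ee\,\varphi'_\theta(e)\le5N\varepsilon.$$

By (4),

$$2\sum_kc_ku_k(u'_k-u_k)+M\sum_ee^2\le5N\varepsilon+32C\theta\le\sigma_0^2/2.\tag{8}$$

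The first term is at least $-4C$, so $\max|e|\le\sqrt{(1+4C)/M}$. By Lemma 1,

$$|u_k-w_k(z)|\le B\sqrt{(1+4C)/M}.$$

The function $a\mapsto a(u'_k-a)$ is 3-Lipschitz on $[-1,1]$. Using (8) again, we obtain

$$\nabla Q(z)\cdot(z'-z)=2\sum_kc_kw_k(z)\big(u'_k-w_k(z)\big)\le\frac{\sigma_0^2}2+6CB\sqrt{\frac{1+4C}M}\le\sigma_0^2.$$

This is (7), so the problem is CLS-hard.

**Step 4: Membership.** For an arbitrary instance, let $\Lambda\ge1$ be a Lipschitz constant of $\nabla Z$ with polynomially many bits. Define

$$T(x)=\operatorname{proj}_P\big(x+\nabla Z(x)/\Lambda\big).$$

This map is Lipschitz, and convex quadratic programming evaluates it in polynomial time.

Let $x\in P$ and $y=T(x)$. The vector $\nabla Z(x)-\Lambda(y-x)$ lies in the normal cone of $P$ at $y$, and is within $2\Lambda\|y-x\|_2$ of $\nabla Z(y)$. Thus $y$ is an $\varepsilon$-threshold allocation if $\|y-x\|_2\le\varepsilon/(2\Lambda)$. Finding an approximate fixed point of such a self-map of a rational polytope is in PPAD (Etessami and Yannakakis 2010).

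If instead $\|y-x\|_2>\varepsilon/(2\Lambda)$, then

$$Z(y)\ge Z(x)+\tfrac\Lambda2\|y-x\|_2^2>Z(x)+\frac{\varepsilon^2}{8\Lambda}.$$

Take a grid in the unit cube. Give each grid point $g$ the value $Z(\operatorname{proj}_Pg)$, and let its neighbor be a grid point nearest to $T(\operatorname{proj}_Pg)$. A mesh with polynomially many bits makes the loss from this rounding smaller than $\varepsilon^2/(8\Lambda)$. Every local optimum of this discrete problem then yields an $\varepsilon$-threshold allocation, which proves membership in PLS. Finally, $\mathrm{PPAD}\cap\mathrm{PLS}=\mathrm{CLS}$ (Fearnley et al. 2022). □

### A.4. Proofs of Theorem 2 and Corollary 1

**Step 1: Verify (2).** Let $s_1=\xi+\eta$ and $s_2=\xi\eta+1$, so that $(\xi^2-1)(\eta^2-1)=s_2^2-s_1^2$. The first two terms of $H$ sum to $-2(\xi-\eta)/s_1$. The last four sum to

$$\frac{2(5-4\xi)}{\xi^2-1}-\frac{2(5-4\eta)}{\eta^2-1}=\frac{2(\xi-\eta)(4s_2-5s_1)}{s_2^2-s_1^2}.$$

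The total is $-2(\xi-\eta)(s_2-2s_1)^2/\big(s_1(s_2^2-s_1^2)\big)$, and $s_2-2s_1=(\xi-2)(\eta-2)-3$.

**Step 2: An inversion gadget.** Write $I(u,w)$ for the relation $(1+\delta u)(1+\delta w)=1$. Take a ratio block and the following four pole blocks, where $\xi=5+3\delta u$ and $\eta=3+\delta w$.

| Block | Variable | $c$ | $\theta$ | $\delta^2f$, up to a constant |
|---|---|---|---|---|
| 1 | $u$ | $9/64$ | $3\delta/4$ | $1/(\xi-1)$ |
| 2 | $u$ | $-3/8$ | $\delta/2$ | $-9/(\xi+1)$ |
| 3 | $w$ | $-1/8$ | $\delta/2$ | $-1/(\eta-1)$ |
| 4 | $w$ | $9/64$ | $\delta/4$ | $9/(\eta+1)$ |

Match port $y_1$ of the ratio block to the first port of block 1, and the second port of block 1 to the first port of block 2. Match $y_2$ to the second port of block 3, and the first port of block 3 to the second port of block 4. In every state, the pole blocks then carry exactly the variables shown. Four ports remain unmatched: one of value $t_u=(1-u)/2$, one of value $t_w=(1+w)/2$, and $y_3,y_4$.

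The five revenues sum to a constant plus $\delta^{-2}H(\xi,\eta)$. Passing to remainders subtracts the first-order Taylor polynomial at $u=w=0$. By (2), $H$ and its gradient vanish at $(5,3)$, so the five remainders sum to exactly $\delta^{-2}H(\xi,\eta)$.

For small $\delta$ we have $\xi>\eta>1$. Also $(\xi-2)(\eta-2)=3(1+\delta u)(1+\delta w)$. The sum of the five remainders is therefore nonpositive, and it vanishes if and only if $I(u,w)$ holds.

To apply the gadget to variable blocks for $u^*$ and $w^*$, we impose the port equations

$$t_u+\tfrac{1+u^*}2=1,\qquad t_w+\tfrac{1-w^*}2=1,\qquad t_u+y_3=1,\qquad t_w+y_4=1.$$

They force $u=u^*$ and $w=w^*$. They also determine $y_3$ and $y_4$, consistently with the size of the ratio block.

**Step 3: Rewrite the equations.** Let $z_1,\dots,z_\ell$ be the original variables. For $i\le k$, introduce $h_{ik}=(z_i+z_k)/4\in[-\frac12,\frac12]$. Then

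$$z_iz_k=8h_{ik}^2-2h_{ii}^2-2h_{kk}^2.$$

For each such $h$, introduce variables $\bar h,w_1,w_2,g,w_3$ subject to

$$\bar h=-h,\qquad I(h,w_1),\qquad I(\bar h,w_2),\qquad g=\frac{w_1+w_2}2,\qquad I(g,w_3).$$

These relations give $1+\delta g=1/(1-\delta^2h^2)$, and hence $w_3=-\delta h^2$. For $\delta\le1/2$, all new variables are uniquely determined by $z$ and lie in $[-1,1]$.

Replace each $h^2$ in the original equations by $-w_3/\delta$. We obtain a system of linear equations and relations $I$ whose solutions correspond bijectively to the points of $\mathcal V$. Its pattern of nonzero coefficients does not depend on $\delta$.

**Step 4: Build the instance.** Use a variable block for each variable and a gadget for each relation $I$. Impose all linear equations by Lemma 1, with $M=1$ in every penalty block. Setting all original ports to $1/2$ gives a state, which extends by Lemma 1.

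The number $N$ does not depend on $\delta$, and $\gamma$ can be taken to be an absolute constant. First choose $\delta$ so that the gadgets meet the requirements of Lemma 2. Then choose the parameter $\theta$ of the penalty blocks so that they do too. Both numbers have polynomially many bits.

Every optimal allocation is a 0-threshold allocation, and hence lies in $F$. On $F$ we have $Z=K+\Phi\le K$, with equality exactly when all residuals vanish and all relations $I$ hold. Thus $z^{\rm FRAC}\le K$. By Lemmas 1 and 2, reading off $z$ from the variable blocks maps $\{x\in P:Z(x)=K\}$ bijectively onto $\mathcal V$.

**Step 5: Completeness.** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $a=1$, $a+b=c$ and $ab=1$ has a solution with all variables in $[1/2,2]$ (Abrahamsen et al. 2018, Theorem 7). An affine rescaling turns such a system into one covered above, which proves hardness. Membership follows by introducing variables $\Pi_s$ with $\Pi_sV_s=\sum_jr_{js}v_{js}x_{js}$. □

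For Corollary 1, apply a rational affine change of variable so that $\zeta$ is the only root in $[-1,1]$ of some rational polynomial. Introduce its powers through the equations $z_{i+1}=z_1z_i$, so that the polynomial equation becomes linear. Then $\mathcal V$ is a single point, and Theorem 2 applies. □

### A.5. Proof of Theorem 3

It is NP-hard to approximate Max-Cut within any constant factor above $16/17$ (Håstad 2001). Take a graph with edge set $E$, degrees $d_s\ge1$, and maximum cut $c^*\ge|E|/2$. Fix a large integer $R\ge2/\alpha$.

Each vertex $s$ becomes a store with $\omega_s=d_s$, $v_{0s}=1$ and no shelf limit. Each edge becomes a product of price $R$, with weight $2/(Rd_s)$ at each endpoint $s$. Each store also has $R^2$ private products of price 1 and weight $1/R$. All other weights are zero, and all supplies are 1.

For $x\in P$, let $a_s$ be the total allocation of incident edges to store $s$. Let $b_s\in[0,R]$ be the allocated weight of its private products. Then

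$$f_s=\frac{2a_s+d_sb_s}{1+2a_s/(Rd_s)+b_s}\le\max\{2a_s,d_s\}.$$

Put $U=\{s:2a_s>d_s\}$. Since each edge has supply 1,

$$Z(x)\le2\,\big|\{\text{edges meeting }U\}\big|+\sum_{s\notin U}d_s=2|E|+\operatorname{cut}(U).\tag{9}$$

Conversely, let $U^*$ define a maximum cut. Give each edge that meets $U^*$ to an endpoint in $U^*$, and give each store outside $U^*$ all its private products. This shows that

$$z^{\rm FRAC}\ge\frac{2|E|+c^*}{1+2/R}.$$

Suppose that $Z(x)\ge(84/85+\varepsilon)z^{\rm FRAC}$, where we may assume $\varepsilon\le1/85$. For large enough $R$, we get $Z(x)\ge\beta(2|E|+c^*)$ with $\beta=84/85+\varepsilon/2$. By (9) and $|E|\le2c^*$,

$$\operatorname{cut}(U)\ge\beta c^*-2(1-\beta)|E|\ge(5\beta-4)c^*=\Big(\frac{16}{17}+\frac{5\varepsilon}2\Big)c^*.\qquad\square$$

### A.6. Proof of Theorem 4

**Step 1: Decompose the allocation.** In each store, order the products by decreasing weight. Consider the matrices in which each entry, each product total, and each prefix sum within a store lies between the floor and the ceiling of its value at $x$.

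These constraints are indexed by two laminar families, so they define an integral polytope (Budish et al. 2013). This polytope contains $x$ and is contained in $P$. We can therefore write $x=\mathbb E[X]$ in polynomial time, where $X$ ranges over polynomially many of its integer points.

Fix a store, with ordered weights $v_{(1)}\ge\dots\ge v_{(n)}\ge v_{(n+1)}:=0$ and prefix sums $C_i(X)$. Then

$$V_s(X)=v_{0s}+\sum_i\big(v_{(i)}-v_{(i+1)}\big)C_i(X).$$

Each $C_i$ varies by at most 1 across outcomes, so $V_s$ varies by at most $v_{(1)}\le\alpha v_{0s}$. Dividing $V_s(X)$ by its smallest value thus gives a random variable $Y\in[1,1+\alpha]$.

**Step 2: Bound one store.** Let $O_s$ be the best revenue of store $s$ over integer assortments of size at most $k_s$, ignoring supply. It is computable in polynomial time (Rusmevichientong et al. 2010). Write $f=f_s(X_{\cdot s})\in[0,O_s]$ and $G_s=\mathbb E[f]$.

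The numerator and denominator of $f_s$ are affine, so $f_s(x_{\cdot s})=\mathbb E[fY]/\mathbb E[Y]$. We also have $\mathbb E[fY]\le(1+\alpha)G_s$ and $\mathbb E[(O_s-f)Y]\ge O_s-G_s$. If $O_s>0$, it follows that

$$f_s(x_{\cdot s})=\frac{O_s\,\mathbb E[fY]}{\mathbb E[fY]+\mathbb E[(O_s-f)Y]}\le\psi(G_s,O_s),\qquad\psi(G,O):=\frac{(1+\alpha)GO}{O+\alpha G}.$$

With $\psi(0,0)=0$, the bound also holds when $O_s=0$.

**Step 3: Sum over stores.** Consider two feasible integer allocations. The first is the best outcome of $X$. The second gives the $q$ stores with the largest $O_s$ their optimal assortments and leaves the others empty. It is feasible because every $q_j\ge q$.

Let $z$ be the larger of the two revenues. Then $\sum_sG_s\le z$ and $\sum_sO_s\le mz/q$. The function $\psi$ is a weighted harmonic mean, so it is nondecreasing, concave and homogeneous of degree one, and hence superadditive. Therefore

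$$Z(x)\le\psi\Big(\sum_sG_s,\sum_sO_s\Big)\le\psi(z,mz/q)=\Gamma z.$$

**Step 4: Tightness.** Take $m$ identical stores with $\omega_s=v_{0s}=1$, and one product with price 1, weight $\alpha$ and supply $q$. Then $z^{\rm OPT}=q\alpha/(1+\alpha)$. Allocating $q/m$ to every store earns $q\alpha/(1+\alpha q/m)=\Gamma z^{\rm OPT}$. □
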